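# Physics-Informed Policy Iteration in High Dimensions: Optimal Complexity with Gradient Training

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant factor in the exponent, the cost of computing a nearly optimal feedback for a class of high-dimensional controlled diffusions, and we show that physics-informed policy iteration attains it. The uncontrolled dynamics has a strongly log-concave invariant measure, the controlled drift is bounded, and the discount is any positive number. Each policy is evaluated by a randomly initialized two-layer tanh network whose weights are all trained by stochastic gradient descent, without boundary data. The total cost of an $\varepsilon$-optimal feedback is $(d/\varepsilon)^{O(\varepsilon^{-2})}$ for measurable coefficients and $(d/\varepsilon)^{O(\varepsilon^{-1})}$ for Lipschitz coefficients. These two bounds use a two-point version of the residual loss. For strongly concave control-affine problems, the usual squared residual gives $H^2$ accuracy $\varepsilon$ at cost $(d/\varepsilon)^{O(\varepsilon^{-2})}$. The estimates include approximation, sampling, optimization and iteration errors. They assume no contraction condition and no low-complexity structure in the reward or the solution. All three exponents are optimal among randomized algorithms.

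**Keywords:** stochastic optimal control; Hamilton–Jacobi–Bellman equation; policy iteration; physics-informed neural networks; stochastic gradient descent; curse of dimensionality

## 1 Introduction

Neural solvers for Hamilton–Jacobi–Bellman (HJB) equations are meant for dimensions that grids cannot reach. The basic question is whether the whole computation, training included, costs only polynomially much in the dimension $d$.

Kim et al. (2025) study physics-informed policy iteration (PINN-PI), in which a network is fitted to the linear equation of each successive policy. Their interior estimate holds for finitely many iterations. It assumes a small $L^p$ residual with $p>d$, bounds on the trained networks, a contraction condition, and exponential convergence of the exact iteration. Its constants depend on $d$, and it does not address whether training produces the required residual.

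We prove a guarantee that needs none of these four hypotheses. Collocation points are drawn from the invariant measure $\mu$ of the uncontrolled dynamics, and errors are measured in the Sobolev spaces of $\mu$. In these spaces, policy evaluation gains two derivatives with constants independent of the policy and of $d$. Every policy value is then close to a polynomial whose degree does not depend on $d$, and gradient descent on a wide network can compete with all such polynomials.

The results are as follows, for $d$ large relative to $1/\varepsilon$.

| Case | Coefficients | Training loss | Accuracy $\varepsilon$ in | Optimal cost |
|---|---|---|---|---|
| (a) | measurable | two-point | optimality gap; $H^1$ error | $d^{\Theta(\varepsilon^{-2})}$ |
| (b) | Lipschitz | two-point | optimality gap; $H^1$ error | $d^{\Theta(\varepsilon^{-1})}$ |
| (c) | Lipschitz, strongly concave | squared residual | HJB residual; $H^2$ error | $d^{\Theta(\varepsilon^{-2})}$ |

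**Contributions**

- We prove that inexact policy iteration converges geometrically, down to a floor linear in the residual, with dimension-free constants. Bang-bang problems and small discounts are included (Theorem 4.1).
- We bound the total cost of PINN-PI trained by stochastic gradient descent (SGD). For each fixed accuracy it is polynomial in $d$ (Theorem 6.5).
- We prove matching lower bounds for all algorithms (Theorem 7.1). In particular, a cost polynomial in both $d$ and $1/\varepsilon$ is impossible on these classes.

## 2 Related Work

**Policy iteration for controlled diffusions.** Rates for Howard's algorithm are proved by Kerimkulov et al. (2020) and, with entropy regularization, by Ma et al. (2024) and Tran et al. (2025). Evaluation errors are treated by Kim et al. (2025) and Jiao et al. (2026). Yao et al. (2026) give an end-to-end analysis of a model-free method. Our concern is the dependence of the total cost on the dimension.

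**High-dimensional PDE solvers.** Grohs and Herrmann (2021) construct networks of polynomial size for certain HJB equations, without a training guarantee. Nonlinear Monte Carlo methods treat gradient-dependent heat equations at polynomial cost (arXiv:2612.44687). Such methods consult the data again at each evaluation point, so our lower bounds do not apply to them. Gonon (2023) includes training for linear Black–Scholes equations. Gradient training of residual losses is analyzed by Nießen and Müller (2025) for linear equations and by Sirignano et al. (2026) for a class of nonlinear equations. We know of no earlier bound on the total cost that is polynomial in $d$ for HJB equations with general measurable or Lipschitz rewards.

**Tools used here.** The first-order approximation inequality (6.4) was announced by Bizeul and Klartag; see arXiv:2612.44755. We recall its proof from the heat-flow identities of Klartag and Putterman (2021), because we need higher-order versions. Our hard instances follow the entropy bounds of Bizeul and Klartag (2025) for Lipschitz regression. The training argument belongs to the lazy regime (Chizat et al., 2019), and learning polynomials with random networks goes back at least to Andoni et al. (2014). The two-point loss is a negative-norm residual, related to the kernel Bellman loss of Feng et al. (2019). The adjoint argument in Theorem 3.4 is in the spirit of Droniou (2002).

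## 3 Infinite-horizon stochastic optimal control

We maximize $\mathbb E\int_0^\infty e^{-\lambda t}L(X_t,a_t)\,dt$ over controls $a_t\in A$, where
$$dX_t=\big(b_0(X_t)+b(X_t,a_t)\big)\,dt+\sqrt2\,dW_t\qquad\text{in }\mathbb R^d .$$
Put $\mathcal G=\Delta+b_0\cdot\nabla$ and $\mathcal H(x,z)=\max_{a\in A}\{b(x,a)\cdot z+L(x,a)\}$. The HJB equation is
$$F[V]:=\lambda V-\mathcal GV-\mathcal H(\cdot,\nabla V)=0 .$$

**Assumption 3.1 (Standing assumptions).** Fix $K\ge1$. Conditions (A1) and (A2) hold throughout. Conditions (A3) and (A4) are used only where stated.

- **(A1) Uncontrolled dynamics.** We have $b_0=-(I+S)\nabla U$, where $S$ is a constant antisymmetric matrix with $\|S\|_{\rm op}\le K$. The potential $U$ is smooth, $I\le D^2U\le KI$, $\nabla U(0)=0$, and $\mu=e^{-U}dx$ is a probability measure.
- **(A2) Measurable data.** The set $A\subset\mathbb R^m$ is nonempty and compact, and $K^{-1}\le\lambda\le K$. The functions $b,L$ are Borel in $x$ and continuous in $a$. They satisfy $|b|\le K$ and $\|\sup_a|L(\cdot,a)|\|_{L^4(\mu)}\le K$.
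- **(A3) Lipschitz data.** Each $b(\cdot,a)$ is $K$-Lipschitz. Each $L(\cdot,a)$ is locally Lipschitz, with $|\nabla_xL|\le K(1+|x|/\sqrt d)$.
- **(A4) Concavity.** The set $A$ is convex, $b$ is affine in $a$, and $L$ is $C^1$ and $K^{-1}$-strongly concave in $a$. The functions $L$, $\nabla_aL$ and $\partial_ab$ are bounded by $K$ and $K$-Lipschitz in $x$, the last in operator norm.

Condition (A1) covers strongly convex Langevin dynamics. It also covers every linear drift $A_0x$ with $A_0+A_0^\top\le-2I$, with $K$ depending on $\|A_0\|_{\rm op}$. Bounded perturbations, including those that create several wells, can be placed in $b$. Conditions (A2)–(A3) allow centered quadratic rewards divided by $\sqrt d$.

A *policy* is a Borel map $a:\mathbb R^d\to A$. We write $b_a=b(\cdot,a(\cdot))$, $L_a=L(\cdot,a(\cdot))$ and, for a vector field $\beta$,
$$\mathcal A_\beta=\lambda-\mathcal G-\beta\cdot\nabla,\qquad \mathcal T[v,a]=\mathcal A_{b_a}v-L_a .$$
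Fix a Borel maximizer $a^*(x,z)$ in the definition of $\mathcal H$. The policy $a=a^*(\cdot,\nabla v)$ is called *greedy* for $v$. It satisfies $\mathcal T[v,a]=F[v]$.

**Notation.** Constants $C$ depend only on $K$, never on $d$ or $m$. We use $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for $L^2(\mu)$. The space $H^j$ has norm $\|f\|_j^2=\sum_{i\le j}\|D^if\|^2$ and contains $C_c^\infty$ as a dense subspace. The dual of $H^1$ is $H^{-1}$. The polynomials of degree at most $k$ form the space $P_k$, with orthogonal projection $\Pi_k$ in $L^2(\mu)$.

Let $\nabla^*\xi=\nabla U\cdot\xi-\operatorname{div}\xi$ and $\mathcal L=-\nabla^*\nabla$. Then $\mathcal G=-\nabla^*(I-S)\nabla$. The operator $\mathcal L$ is essentially self-adjoint on $C_c^\infty$, and $D^2U\ge I$ implies $\operatorname{Var}_\mu f\le\|\nabla f\|^2$ and $\operatorname{Ent}_\mu(f^2)\le2\|\nabla f\|^2$ (Bakry et al., 2014). Since $x\cdot\nabla U\ge|x|^2$, integration by parts gives $\int|x|^{2i+2}d\mu\le(d+2i)\int|x|^{2i}d\mu$. Thus the even moments of $|x|$ are at most the standard Gaussian ones.

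**Lemma 3.2 (Dimension-free elliptic estimates).**

(i) $\|D^2f\|\le\|\mathcal Lf\|$ and $\|\mathcal Lf\|+\|\mathcal Gf\|\le C\|f\|_2$.

(ii) For $j=1,2,3$, the operator $(1-\mathcal G)^{-1}$ maps $H^{j-2}$ to $H^j$ with norm at most $C$.

(iii) For every $\delta>0$, $\|f\|\le\delta\|\nabla f\|+C_\delta\|f\|_{L^1(\mu)}$, where $C_\delta$ depends only on $\delta$.

*Proof.* Part (i) follows from the identity $\|\nabla^*\xi\|^2=\int[\operatorname{tr}((D\xi)^2)+\xi\cdot D^2U\,\xi]\,d\mu$.

In (ii), the case $j=1$ is the Lax–Milgram theorem. For $f\in C_c^\infty$,
$$\langle\mathcal Gf,\mathcal Lf\rangle=-\langle\nabla\mathcal Gf,\nabla f\rangle=\|D^2f\|^2-\langle Db_0\nabla f,\nabla f\rangle\ge\|\mathcal Lf\|^2-C\|\nabla f\|^2 .$$
Hence $\|f\|_2\le C\|(1-\mathcal G)f\|$, and the same holds with $tS$ in place of $S$ for $t\in[0,1]$. At $t=0$ the operator is onto $L^2$ by essential self-adjointness. The method of continuity gives the case $j=2$. If $(1-\mathcal G)f=h\in H^1$, then $\partial_if\in H^1$ solves $(1-\mathcal G)\partial_if=\partial_ih+\partial_ib_0\cdot\nabla f$ weakly. Applying the case $j=2$ and summing squares over $i$ gives $j=3$.

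For (iii), let $t>1$ and $E=\{|f|>t\|f\|_{L^1(\mu)}\}$. The function $g=(\log t)1_E$ has $\int e^gd\mu\le2$. The entropy inequality $\int f^2g\,d\mu\le\operatorname{Ent}_\mu(f^2)+\|f\|^2\log\int e^gd\mu$ therefore gives
$$\|f\|^2\le t\|f\|_{L^1(\mu)}^2+2\|f\|_1^2/\log t .$$
Take $t$ large. ∎

**Theorem 3.3 (Uniform well-posedness of policy evaluation).** Let $\beta$ be Borel with $|\beta|\le K$. For $j=1,2$, the operator $\mathcal A_\beta:H^j\to H^{j-2}$ is an isomorphism, and it and its inverse have norm at most $C$. The inverse preserves nonnegativity on $L^2(\mu)$. In particular, every policy has a value $v^a:=\mathcal A_{b_a}^{-1}L_a$, and $\|v^a\|_2\le C$.

*Proof.* *Step 1 (the adjoint equation).* Suppose that $u\in H^1$ solves $\mathcal A_\beta^*u=h\in L^2$, that is,
$$\lambda\langle\varphi,u\rangle+\langle(I-S)\nabla\varphi,\nabla u\rangle-\langle\beta\cdot\nabla\varphi,u\rangle=\langle\varphi,h\rangle\qquad(\varphi\in H^1).$$
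Take $\varphi=\min(u_+/\delta,1)$. The second term is nonnegative. The third is at most $K\int_{\{0<u<\delta\}}|\nabla u|\,d\mu$ in absolute value, and this tends to zero with $\delta$. Thus
$$\lambda\int u_+\,d\mu\le\int h_+\,d\mu. \tag{3.1}$$
Applying this also to $-u$ gives $\|u\|_{L^1(\mu)}\le C\|h\|$. The choice $\varphi=u$ gives $\|\nabla u\|\le C(\|u\|+\|h\|)$. Lemma 3.2(iii) now yields $\|u\|_1\le C\|h\|$.

*Step 2 (continuation).* Step 1 is uniform for discounts $\lambda'\in[\lambda,\bar\lambda]$, where $\bar\lambda=\lambda+K^2+1$. At $\bar\lambda$ the form is coercive. Let $u$ solve the adjoint equation at $\lambda'$ with $h\in H^{-1}$, and let $\bar u$ solve it at $\bar\lambda$. Then $u-\bar u$ solves the equation at $\lambda'$ with source $(\bar\lambda-\lambda')\bar u\in L^2$. Hence $\|u\|_1\le C\|h\|_{-1}$. The method of continuity and duality prove the case $j=1$, and Lemma 3.2 gives $j=2$. By (3.1) the adjoint inverse preserves signs, so the inverse does too. ∎

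**Remark 3.4 (Probabilistic interpretation).** As in Kim et al. (2025), values are defined through their equations. If $L$ is bounded, then $v^a$ and the solution $V$ constructed below are bounded and belong to every $W^{2,p}_{\rm loc}$. The Itô–Krylov formula then identifies them with the payoff of $a$ and the optimal value. We call $\int(V-v^a)\,d\mu$ the *optimality gap* of $a$.

## 4 Howard's Algorithm with Inexact Evaluation

The improvements made by Howard's algorithm are nonnegative functions whose sum is controlled by the current error. This observation gives a geometric rate without any regularity of the greedy map.

**Theorem 4.1 (Stability and convergence).** Let $j\in\{1,2\}$.

(i) The HJB equation has a unique solution $V\in H^2$. It satisfies $\|V\|_2\le C$ and $V\ge v^a$ for every policy. For $v\in H^2$,
$$C^{-1}\|F[v]\|_{j-2}\le\|v-V\|_j\le C\|F[v]\|_{j-2}, \tag{4.1}$$
and the greedy policy $a$ of $v$ satisfies
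$$\|V-v^a\|_2\le C\|V-v\|_1. \tag{4.2}$$

(ii) Let $v_0,\dots,v_N\in H^2$, let $a_n$ be greedy for $v_{n-1}$, and suppose that $r_n=\mathcal T[v_n,a_n]$ satisfies $\|r_n\|_{j-2}\le\tau\le1$ for $1\le n\le N$. Then
$$\|v_n-V\|_j\le C\big(e^{-n/C}+\tau\big),\qquad1\le n\le N .$$

*Proof.* *Step 1 (linearization).* Since $\mathcal H$ is $K$-Lipschitz in $z$, we have $F[v]-F[v']=\mathcal A_\beta(v-v')$ for some Borel $\beta$ with $|\beta|\le K$. By Theorem 3.3, $F$ is bi-Lipschitz from $H^j$ to $H^{j-2}$. This gives uniqueness, and (4.1) once $V$ exists.

*Step 2 (one iteration).* In the setting of (ii), put
$$q_n=r_n-F[v_n]\ge0,\qquad z_n=\mathcal A_{b_{a_{n+1}}}^{-1}q_n\ge0 .$$
Theorem 3.3 gives $\|v_n-v^{a_n}\|_1\le C\tau$. Since $q_n=\mathcal H(\cdot,\nabla v_n)-b_{a_n}\cdot\nabla v_n-L_{a_n}$, it follows that $\|q_1\|\le C$. The identity $\mathcal A_{b_{a_{n+1}}}(v_{n+1}-v_n)=q_n+r_{n+1}-r_n$ gives
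$$\|v_{n+1}-v_n-z_n\|_1\le C\tau. \tag{4.3}$$
Greediness implies $q_{n+1}\le2K|\nabla(v_{n+1}-v_n)|$. Also $\|\nabla z_n\|^2\le\|z_n\|\|\mathcal Lz_n\|\le C\|z_n\|\|q_n\|$. Therefore
$$\|q_{n+1}\|^2\le\tfrac12\|q_n\|^2+C\|z_n\|^2+C\tau^2. \tag{4.4}$$

*Step 3 (existence).* For the exact iteration, $\tau=0$ and $z_n=v_{n+1}-v_n$. By nonnegativity, $\sum\|z_n\|^2\le\|\sum z_n\|^2\le C$. Hence $F[v_n]=-q_n\to0$ in $L^2$ by (4.4). By Step 1, $v_n$ converges in $H^2$ to a solution $V$ with $\|V\|_2\le C$. For any policy,
$$\mathcal A_{b_a}(V-v^a)=\mathcal H(\cdot,\nabla V)-b_a\cdot\nabla V-L_a\ge0 . \tag{4.5}$$
If $a$ is greedy for $v$, this source is at most $2K|\nabla(V-v)|$. This proves (i).

*Step 4 (geometric decay).* Let $1\le n<n+l\le N$. By (4.3) and $v^{a_{n+l}}\le V$,
$$0\le\sum_{i=n}^{n+l-1}z_i\le V-v_n+h\qquad\text{with }\|h\|\le Cl\tau .$$
By (4.1), $\|V-v_n\|\le C(\|q_n\|+\tau)$. Using $\sum\|z_i\|^2\le\|\sum z_i\|^2$ and summing (4.4), we obtain a constant $C_1\ge1$ such that
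$$\sum_{i=n}^{n+l}\|q_i\|^2\le C_1\big(\|q_n\|^2+l^2\tau^2\big). \tag{4.6}$$
We conclude as in Datko's stability criterion. By (4.6), $\|q_{n+l}\|^2\le C_1(\|q_i\|^2+l^2\tau^2)$ for every $i\in[n,n+l]$. Averaging over $i$ and using (4.6) again,
$$\|q_{n+l}\|^2\le\frac{C_1^2}{l+1}\|q_n\|^2+Cl^2\tau^2 .$$
Fix $l=\lceil2C_1^2\rceil$ and iterate, using (4.6) for the intermediate indices. This gives $\|q_n\|\le C(e^{-n/C}+\tau)$, and (4.1) proves (ii). ∎

## 5 Physics-Informed Policy Iteration with Gradient Training

We use two collocation rules, indexed by $j$. In both, $X$ has law $\mu$.

- For $j=2$, set $X'=X$.
- For $j=1$, run $dY=-\nabla U(Y)\,dt+\sqrt2\,dW$ from $X$ for an independent exponential time of mean one. Let $X'$ be the endpoint.

Since $\int_0^\infty e^{-t}e^{t\mathcal L}dt=(1-\mathcal L)^{-1}$, every $r\in L^2(\mu)$ satisfies
$$\mathbb E[r(X)r(X')]=\|r\|_{j-2}^2 . \tag{5.1}$$
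Thus $j=2$ gives the usual squared residual, and $j=1$ gives the *two-point loss*. The latter discounts rapid oscillations of the residual, which have little effect on the value gradient.

The network is
$$v_w(x)=M^{-1/2}\sum_{i=1}^M\gamma_i\tanh(\omega_i\cdot x+\theta_i),\qquad w=(\gamma_i,\omega_i,\theta_i)_{i\le M}.$$
One integer $k$ determines the width $M$, the step size $\eta$ and the number of steps $T$:
$$\bar d=d+k,\quad B=\bar d^{\,k},\quad R=B^{16},\quad M=R^{24},\quad\eta=R^{-32},\quad T=R^{35}.$$
The numerical exponents have not been optimized. Let $\Theta$ be the smallest zero of the cosine with $\Theta\ge\log R$. The initialization $w_0$ has $\gamma_i=0$ and independent $\omega_i\sim N(0,I/\bar d)$ and $\theta_i\sim\mathrm{Unif}[-\Theta,\Theta]$.

**Algorithm 1 (PINN-PI with SGD).**

1. **Input:** $j$, $k$ and $N_{\rm PI}$. Draw $w_0$ and set $v_0=0$.
2. For $n=1,\dots,N_{\rm PI}$:
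   - **Policy improvement:** let $a_n$ be greedy for $v_{n-1}$, and put $r(x;w)=\mathcal T[v_w,a_n](x)$.
   - **Policy evaluation:** starting from $w_0$, for $t=0,\dots,T-1$ draw a fresh pair $(X,X')$ and set
$$w_{t+1}=w_t-\eta g_t,\qquad g_t=\tfrac12\nabla_w\big[r(X;w)\,r(X';w)\big]_{w=w_t}.$$
   - **Averaging:** set $v_n=v_{\bar w}$, where $\bar w=T^{-1}\sum_{t<T}w_t$.
3. **Output:** $v_{N_{\rm PI}}$ and its greedy policy.

**Remark 5.1 (Cost model).** We count arithmetic operations, elementary functions, random draws, and evaluations of $\nabla U$, $b$, $L$ and $a^*$. Exact collocation draws are only a convenience. The Euler scheme for Langevin dynamics reaches total variation error $\delta$ at cost polynomial in $d$ and $1/\delta$ (Dalalyan, 2017), so simulating the draws changes only the constant in the exponent of the cost.

## 6 Error analysis and a total cost estimate

We first show that policy values are close to polynomials, then that the network can represent these polynomials, and finally that SGD attains a comparable residual. Throughout this section $k$ exceeds a constant depending on $K$.

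### 6.1 Regularity of the targets

**Lemma 6.1 (Third derivatives).**

(i) Under (A3), $\|V\|_3\le C$.

(ii) Under (A3)–(A4), if $a$ is greedy for a smooth $v\in H^2$, then $\|v^a\|_3\le C(1+\|v\|_2)$.

*Proof.* (i) Difference quotients give
$$|\nabla[\mathcal H(\cdot,\nabla V)]|\le K\big(|D^2V|+|\nabla V|+1+|x|/\sqrt d\big).$$
Hence $\|(1-\mathcal G)V\|_1\le C$, and Lemma 3.2(ii) applies.

(ii) Positivity gives $\|v^a\|_\infty\le K/\lambda$. The Bismut–Elworthy–Li formula gives $\|\nabla e^{t\mathcal G}f\|_\infty\le e^{Ct}t^{-1/2}\|f\|_\infty$, where $C$ depends only on the Lipschitz constant of $b_0$. Hence $\nabla(\nu-\mathcal G)^{-1}$ has norm at most $C\nu^{-1/2}$ on $L^\infty$ for large $\nu$. The energy identity gives the same bound on $L^2(\mu)$. Now
$$\nabla v^a=\nabla(\nu-\mathcal G)^{-1}\big(b_a\cdot\nabla v^a+(\nu-\lambda)v^a+L_a\big).$$
For a fixed large $\nu$, the Neumann series for $\nabla v^a$ converges in both spaces. Thus $\|\nabla v^a\|_\infty\le C$.

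Adding the optimality conditions at $(x,z)$ and $(x',z')$, as in Kim et al. (2025), gives
$$|a^*(x,z)-a^*(x',z')|\le C\big(|z-z'|+(1+|z|)|x-x'|\big).$$
Consequently $\|Db_a\|_{\rm op}+|\nabla L_a|\le C(1+|\nabla v|+|D^2v|)$. The function $(1-\mathcal G)v^a=(1-\lambda)v^a+b_a\cdot\nabla v^a+L_a$ therefore has $H^1$ norm at most $C(1+\|v\|_2)$. Apply Lemma 3.2(ii). ∎

### 6.2 Polynomial approximation

**Proposition 6.2 (Simultaneous approximation).** For $p\in P_n$,
$$\|\nabla p\|^2\le Kn\|p\|^2. \tag{6.1}$$
For integers $0\le j<l$ with $l\in\{2,3\}$ and $f\in H^l$,
$$\|f-\Pi_kf\|_j\le Ck^{-(l-j)/2}\|f\|_l. \tag{6.2}$$

*Proof.* *Step 1 (inverse estimate).* Let $p$ have degree exactly $n\ge1$, and put $m_i=\|D^ip\|^2$. Integration by parts and the identity used for Lemma 3.2(i) give $m_i^2\le m_{i-1}(m_{i+1}+Km_i)$. Thus $m_i/m_{i-1}\le m_{i+1}/m_i+K$ for $1\le i\le n$. Since $m_{n+1}=0$, summing proves (6.1).

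*Step 2 (heat flow).* Let $Y$ have law $\mu$ and let $Z$ be an independent standard Gaussian. Denote the law of $Y+\sqrt tZ$ by $\mu_t=e^{-U_t}dx$, and put $\mathcal L_t=\Delta-\nabla U_t\cdot\nabla$. Define
$$\varphi_t(y)=Q_t\varphi(y)=\mathbb E[\varphi(Y)\mid Y+\sqrt tZ=y].$$
The conditional law has Poincaré constant at most $t/(1+t)$. Write $\operatorname{Cov}_{t,y}$ for its covariance. Then $D^2U_t=t^{-1}I-t^{-2}\operatorname{Cov}_{t,y}(Y)\ge(1+t)^{-1}I$.

For $\varphi\in C_c^\infty$, Klartag and Putterman (2021, Proposition 2.3, (32)–(33) and Lemma 2.5) prove that
$$\frac d{dt}\|\varphi_t\|_{\mu_t}^2=-\|\nabla\varphi_t\|_{\mu_t}^2,\qquad
\frac d{dt}\|\nabla\varphi_t\|_{\mu_t}^2=-\|\mathcal L_t\varphi_t\|_{\mu_t}^2-\int\nabla\varphi_t\cdot D^2U_t\nabla\varphi_t\,d\mu_t,$$
and that both differentiated quantities are continuous at $t=0$. Hence
$$\frac d{dt}\big[(1+t)\|\nabla\varphi_t\|_{\mu_t}^2\big]\le-(1+t)\|\mathcal L_t\varphi_t\|_{\mu_t}^2. \tag{6.3}$$

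*Step 3 (first order).* Take $f,g\in C_c^\infty$ with $g\perp P_k$ and $\|g\|=1$. Such $g$ are dense in the unit sphere of $P_k^\perp$, because $P_k$ is finite-dimensional. Put $E(t)=\|g_t\|_{\mu_t}^2>0$. With $\mathbb E_Y$ denoting expectation in $Y$ only,
$$E(t)=\mathbb E_Z\frac{\big(\mathbb E_Y[g(Y)e^{Y\cdot Z/\sqrt t-|Y|^2/2t}]\big)^2}{\mathbb E_Y\,e^{Y\cdot Z/\sqrt t-|Y|^2/2t}} .$$
In the Taylor expansion of the exponential in $t^{-1/2}$, the coefficients of order at most $k$ lie in $P_k$ as functions of $Y$. For $t\ge1$ the numerator is therefore at most $t^{-k-1}e^{C'(1+|Z|)}$. By Jensen's inequality the denominator is at least $e^{-C'(1+|Z|)}$. Here $C'$ may depend on $d$, $k$ and $g$. Thus $E(t)=O(t^{-k-1})$.

By (6.3) and $\|\nabla g_t\|_{\mu_t}^4\le E\,\|\mathcal L_tg_t\|_{\mu_t}^2$, the quantity $-(1+t)E'/E$ is nonincreasing. It cannot fall below $k+1$, by the decay just proved. Therefore $E(t)\le(1+t)^{-k-1}$ for all $t\ge0$. Polarization gives
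$$\langle f,g\rangle=\int_0^\infty\langle\nabla f_t,\nabla g_t\rangle_{\mu_t}dt=-\int_0^\infty\langle\mathcal L_tf_t,g_t\rangle_{\mu_t}dt .$$
By Cauchy–Schwarz and (6.3),
$$\langle f,g\rangle^2\le\|\nabla f\|^2\int_0^\infty\frac{E(t)}{1+t}\,dt\le\frac{\|\nabla f\|^2}{k+1}. \tag{6.4}$$
This used only $D^2U\ge I$. By density it holds for all $f\in H^1$ and all unit vectors $g\perp P_k$.

*Step 4 (higher orders).* Differentiating the convolution gives $\nabla f_t=Q_t\nabla f-\operatorname{Cov}_{t,y}(f,\nabla U)$. By the conditional Poincaré inequality, the covariance has $L^2(\mu_t)$ norm at most $Kt\|\nabla f\|$. Since divergence commutes with convolution, $\langle Q_t\nabla f,\nabla g_t\rangle_{\mu_t}=-\langle Q_t\mathcal Lf,g_t\rangle_{\mu_t}$. Thus
$$|\langle f,g\rangle|\le\int_0^\infty|\langle Q_t\mathcal Lf,g_t\rangle_{\mu_t}|\,dt+K\|\nabla f\|\int_0^\infty t\sqrt{-E'(t)}\,dt .$$

Gaussian convolution preserves $P_k$, so $g_t\perp P_k$ in $L^2(\mu_t)$. Apply (6.4) to $\mu_t$ rescaled by $\sqrt{1+t}$, and use (6.3) with $\varphi=\mathcal Lf$. Together with Cauchy–Schwarz, this gives
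$$|\langle Q_t\mathcal Lf,g_t\rangle_{\mu_t}|\le(1+t)^{-(k+1)/2}\min\{\|\mathcal Lf\|,\;k^{-1/2}\|\nabla\mathcal Lf\|\}.$$
For the other integral, integration by parts gives $\int_0^\infty(1+t)^{(k+1)/2}(-E')\,dt\le2$. Also $\int_0^\infty t^2(1+t)^{-(k+1)/2}dt\le Ck^{-3}$. Hence $\int_0^\infty t\sqrt{-E'}\,dt\le Ck^{-3/2}$.

Finally, $\nabla\mathcal Lf=\mathcal L\nabla f-D^2U\nabla f$ has norm at most $C\|f\|_3$. This proves (6.2) for $j=0$. For $j\ge1$, apply (6.1) to each term of $f-\Pi_kf=\sum_{i\ge0}(\Pi_{2^{i+1}k}-\Pi_{2^ik})f$ and sum the geometric series. ∎

### 6.3 Polynomials in a random network

The next statement holds for all polynomials at once. This matters because the policies depend on the initialization.

**Lemma 6.3 (Representation near the initialization).** With probability at least $1-3/B$, the initialization has the following two properties. First, $\max_i|\omega_i|\le R$. Second, for every $p\in P_k$ there is $w$ with
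$$|w-w_0|\le B^{15}\|p\|,\qquad\|v_w-p\|_2\le\|p\|/k .$$

*Proof.* The first property fails with probability at most $Me^{-R^2}\mathbb Ee^{|\omega_1|^2}\le1/B$.

*Step 1 (a Gaussian factor).* Integration by parts against $x\cdot\nabla U\ge|x|^2$ gives $\||x|u\|^2\le2d\|u\|^2+4\|\nabla u\|^2$. By (6.1), tensor-valued polynomials $u$ of degree at most $5k$ satisfy
$$\|\nabla u\|+\|x\otimes u\|\le C\bar d^{\,1/2}\|u\|. \tag{6.5}$$
Put $y=|x|^2/(2\bar d)$ and $\tilde p=p\sum_{i\le k+1}y^i/i!$. Then $\tilde p\in P_{4k}$, and $\|\tilde p\|\le C\|p\|$ by (6.5).

We have $p-\tilde pe^{-y}=p\,\chi(y)$, where $\chi(0)=0$ and $\chi'(y)=e^{-y}y^{k+1}/(k+1)!$. The functions $|\chi|,|\chi'|,|\chi''|$ are at most $(1+y)^{k+2}/k!$. Moreover $|\nabla y|^2\le y$ and $|D^2y|\le1$. By (6.1) and (6.5),
$$\|p-\tilde pe^{-y}\|_2\le C^k\|p\|/k!\le\|p\|/(2k).$$

Write $\tilde p=\sum_\alpha\tilde p_\alpha x^\alpha$, a sum of at most $B^4$ terms. Take $L^2(\mu)$ norms in Taylor's formula $\partial^\alpha\tilde p(0)=\sum_iD^i\partial^\alpha\tilde p(x)[(-x)^{\otimes i}]/i!$. By (6.5),
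$$|\tilde p_\alpha|\le(C\bar d)^{4k}\|p\|\le B^5\|p\| .$$

*Step 2 (integral representation).* Let $c_0=\int_{\mathbb R}e^{-\mathrm i\theta}\operatorname{sech}^2\theta\,d\theta=\pi/\sinh(\pi/2)$. Since $\cos\Theta=0$, integration by parts gives
$$\int_{-\Theta}^\Theta\tanh(t+\theta)e^{-\mathrm i\theta}d\theta=-\mathrm ic_0e^{\mathrm it}+O(e^{2|t|-2\Theta}).$$
The same error bound holds after one or two differentiations in $t$.

The Hermite polynomials satisfy $\mathbb E[\mathrm{He}_\alpha(\bar d^{\,1/2}\omega)e^{\mathrm i\omega\cdot x}]=(\mathrm ix/\bar d^{\,1/2})^\alpha e^{-y}$. For $|\alpha|\le4k$ set
$$\Gamma_\alpha(\omega,\theta)=2\Theta c_0^{-1}\bar d^{\,|\alpha|/2}\,\mathrm{He}_\alpha(\bar d^{\,1/2}\omega)\operatorname{Re}(\mathrm i^{1-|\alpha|}e^{-\mathrm i\theta}).$$
Gaussian hypercontractivity gives $\|\mathrm{He}_\alpha\|_{L^4}\le(12k)^{2k}$, so $(\mathbb E\Gamma_\alpha^4)^{1/4}\le B^5$. The moment bound for $|x|$ gives $\mathbb E\int e^{4|\omega\cdot x|}d\mu\le2\int e^{8|x|^2/\bar d}d\mu\le C$. By Hölder's inequality,
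$$\big\|\mathbb E[\Gamma_\alpha\tanh(\omega\cdot x+\theta)]-x^\alpha e^{-y}\big\|_2\le CB^5R^{-2}.$$

*Step 3 (sampling the neurons).* Keep the initial inner weights and choose outer weights $\gamma^\alpha_i=M^{-1/2}\Gamma_\alpha(\omega_i,\theta_i)$. Call the resulting network $u_\alpha$. Then $\mathbb E|\gamma^\alpha|\le B^5$, and independence gives
$$\mathbb E\|u_\alpha-x^\alpha e^{-y}\|_2\le CB^5(M^{-1/2}+R^{-2}).$$
By Markov's inequality, with probability at least $1-2/B$,
$$\sum_\alpha|\gamma^\alpha|\le B^{10},\qquad\sum_\alpha\|u_\alpha-x^\alpha e^{-y}\|_2\le CB^{10}R^{-2}.$$
On this event the outer weights $\sum_\alpha\tilde p_\alpha\gamma^\alpha$ have the required properties. ∎

### 6.4 Training one policy evaluation

**Proposition 6.4 (Residual attained by SGD).** Fix an initialization as in Lemma 6.3 and a policy $a$. Suppose that
$$\tau:=\|v^a-\Pi_kv^a\|_j+1/k\le1 .$$
With probability at least $1-9/R^2$, the evaluation and averaging steps of Algorithm 1 give $\|\mathcal T[v_{\bar w},a]\|_{j-2}\le C\tau$.

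*Proof.* Write $r(w)=\mathcal T[v_w,a]=\mathcal A_{b_a}(v_w-v^a)$ and $J(w)=\frac12\|r(w)\|_{j-2}^2$. By (5.1), $g_t$ has conditional mean $\nabla J(w_t)$. Lemma 6.3, applied to $\Pi_kv^a$, gives $w^*$ with $|w^*-w_0|\le R$ and $\|r(w^*)\|_{j-2}\le C\tau$.

*Step 1 (the residual is nearly affine).* Consider the ball $|w-w_0|\le R^2$. There $|\gamma|\le R^2$ and $|\omega_i|\le2R^2$. We have $r+L_a=M^{-1/2}\sum_i\gamma_i\psi(x;\omega_i,\theta_i)$, where
$$\psi=\big(\lambda\tanh-((b_0+b_a)\cdot\omega)\tanh'-|\omega|^2\tanh''\big)(\omega\cdot x+\theta).$$
The function $\psi$ and its first two derivatives in $(\omega,\theta)$ are at most $CR^4(1+|x|)^3$. The Hessian of $r$ in $w$ is block diagonal. With $\Lambda=CR^6(1+|x|)^3$, it follows that
$$|r+L_a|+|\nabla_wr|\le\Lambda,\qquad\|D_w^2r\|_{\rm op}\le M^{-1/2}\Lambda .$$
Since $\|\Lambda\|_{L^4(\mu)}\le CR^6d^{3/2}$, the stochastic gradient has second moment at most $R^{25}$ on the ball. For $w,w'$ in the ball,
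$$\|r(w')-r(w)-\nabla_wr(w)\cdot(w'-w)\|\le1/R. \tag{6.6}$$
Taking $w'=w^*$ gives
$$\nabla J(w)\cdot(w-w^*)\ge\|r(w)\|_{j-2}^2-C\tau\|r(w)\|_{j-2}\ge J(w)-C\tau^2 .$$

*Step 2 (the iterates).* Let $\sigma$ be the first index at which $w_t$ lies outside the ball. Expand $|w_{i+1}-w^*|^2$ and sum, recalling that $\eta T=R^3$. For $t\le T\wedge\sigma$,
$$|w_t-w^*|^2+2\eta\sum_{i<t}J(w_i)\le R^2+CR^3\tau^2+\Xi, \tag{6.7}$$
where
$$\Xi=2\eta\max_{t\le T}\Big|\sum_{i<t\wedge\sigma}(g_i-\nabla J(w_i))\cdot(w_i-w^*)\Big|+\eta^2\sum_{i<T\wedge\sigma}|g_i|^2 .$$
Doob's inequality gives $\mathbb E\,\Xi\le8\eta R^2(TR^{25})^{1/2}+\eta^2TR^{25}\le9$. Hence $\Xi\le R^2$ with probability at least $1-9/R^2$.

On this event (6.7) gives $|w_t-w_0|\le CR^{3/2}<R^2$, so $\sigma>T$. It also gives $T^{-1}\sum_{t<T}J(w_t)\le C\tau^2$. By (6.6) with $w=\bar w$, the residual $r(\bar w)$ is within $1/R$ of the average of the $r(w_t)$. Convexity of the norm finishes the proof. ∎

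### 6.5 The main theorem

**Theorem 6.5 (Total cost of PINN-PI).** Assume (A1)–(A2) and one of the following:

- (a) $j=1$ and $\kappa=2$, with no further assumption;
- (b) $j=1$ and $\kappa=1$, under (A3);
- (c) $j=2$ and $\kappa=2$, under (A3)–(A4).

There is $C_*=C_*(K)$ with the following property. For every $d\ge1$ and $\varepsilon\in(0,1)$, run Algorithm 1 with
$$k=\lceil C_*\varepsilon^{-\kappa}\rceil,\qquad N_{\rm PI}=\lceil C_*\log k\rceil .$$
With probability at least $1-4(d+k)^{-k}$, its output $v$ and the greedy policy $a$ of $v$ satisfy
$$\|v-V\|_j+\|F[v]\|_{j-2}+\|V-v^a\|_2\le\varepsilon .$$
In particular, the optimality gap is at most $\varepsilon$. The total cost is at most $(d+k)^{960k}$.

*Proof.* Apply Lemma 6.3, and apply Proposition 6.4 conditionally on the past in each round. Except with probability $3/B+9N_{\rm PI}/R^2\le4/B$, the conclusion of the proposition holds in every round in which its hypothesis holds. We work on this event.

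(a) Every policy satisfies $\|v^{a_n}\|_2\le C$. By (6.2), $\|r_n\|_{-1}\le Ck^{-1/2}$ in every round. Theorem 4.1(ii) gives $\|v_n-V\|_1\le Ck^{-1/2}$ for $n\ge C\log k$.

(b) The conclusion of (a) still holds. For those $n$, Lemma 6.1(i), (4.2) and (6.2) give
$$\|(I-\Pi_k)v^{a_{n+1}}\|_1\le Ck^{-1}\|V\|_3+Ck^{-1/2}\|V-v^{a_{n+1}}\|_2\le C/k .$$
All later residuals are therefore at most $C/k$ in $H^{-1}$. A second application of Theorem 4.1(ii) gives $\|v_n-V\|_1\le C/k$ after $C\log k$ further rounds.

(c) By Theorem 3.3, there is $C_0$ such that $\|r_n\|\le1$ implies $\|v_n\|_2\le C_0$. If $\|v_{n-1}\|_2\le C_0$, then Lemma 6.1(ii), (6.2) and Proposition 6.4 give $\|r_n\|\le Ck^{-1/2}\le1$. Since $v_0=0$, this holds for all $n$ by induction. Theorem 4.1(ii) gives $\|v_n-V\|_2\le Ck^{-1/2}$ for $n\ge C\log k$.

In each case the final error is at most $Ck^{-1/\kappa}$, and (4.1)–(4.2) control the other two terms. Each SGD step evaluates only the current network and $v_{n-1}$, at cost $O(Md+d^2)$. The total is at most $CN_{\rm PI}TMd^2\le R^{60}$. ∎

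## 7 Matching lower bounds

We consider randomized algorithms that evaluate the data exactly at $N$ or fewer adaptively chosen points. The output is determined by the answers and the random seed. Computation and the form of the output are unrestricted.

**Theorem 7.1 (Optimality of the exponents).** There is a universal $c>0$ with the following property. Fix one of the cases of Theorem 6.5, and let $K\ge7$, $\varepsilon\le c$ and $d\ge\varepsilon^{-2\kappa}$. Suppose that, on every problem of that class, an algorithm returns with probability at least $1/2$ a function $v$ with $\|v-V\|_j\le\varepsilon$. Then
$$N\ge d^{\,c\varepsilon^{-\kappa}} .$$
In cases (a) and (b), the same bound holds if the algorithm need only return a policy with optimality gap at most $\varepsilon$.

*Proof.* All constants here are universal. Let $\mu$ be standard Gaussian, $S=0$ and $\lambda=1$. Let $A$ be the closed unit ball of $\mathbb R^d$ and $b(x,a)=a$. Take $L=\ell(x)$ in cases (a) and (b), and $L=\ell(x)-|a|^2/2$ in case (c). Then $\mathcal H=\ell(x)+\mathcal H_0(z)$, where $\mathcal H_0$ is $1$-Lipschitz and vanishes at zero.

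Only $\ell$ is unknown, and the greedy map does not depend on it. By (4.2), it suffices in cases (a) and (b) to treat the optimality gap.

Put $k=\lfloor(c_1/\varepsilon)^\kappa\rfloor$ for a small constant $c_1$. We may assume that $k$ is large. Then $d\ge k^2$ and $N_k:=\binom dk\ge d^{k/2}$. Set $s=0$ in case (a) and $s=1$ otherwise, and put $\delta=k^{-(1+s)/2}$.

*Step 1 (a random problem).* For a standard Gaussian vector $\xi\in\mathbb R^{N_k}$, define
$$p=N_k^{-1/2}\sum_{|I|=k}\xi_I\prod_{i\in I}x_i,\qquad f=k^{-s/2}e^{s\mathcal L/k}\tanh p,$$
$$V=(1-\mathcal L)^{-1}f,\qquad\ell=f-\mathcal H_0(\nabla V).$$
Then $V$ solves the HJB equation with reward $\ell$. Mehler's formula gives $\|\nabla e^{t\mathcal L}h\|_\infty\le(2t)^{-1/2}\|h\|_\infty$ and $\nabla e^{t\mathcal L}=e^{-t}e^{t\mathcal L}\nabla$. Hence $|\nabla V|\le2$ and $|\ell|\le3$. If $s=1$, then also $|\nabla f|\le1$ and $\|D^2V\|_{\rm op}\le2$, so $\ell$ is $3$-Lipschitz.

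The maps $\xi\mapsto\tanh p\in L^2(\mu)$ and $\xi\mapsto V\in H^1$ are odd and $N_k^{-1/2}$-Lipschitz.

*Step 2 (size of the solution).* In this step $\mathbb E$ averages over both $\xi$ and $x\sim\mu$. For $l\le k$, let $\sigma_l(x)$ be the average of $\prod_{i\in I}x_i^2$ over $|I|=l$. For independent uniform $l$-subsets $I,J$,
$$\mathbb E\sigma_l^2=\mathbb E\,3^{|I\cap J|}\le\sum_i\binom li(2l/d)^i\le e^2 .$$
Given $x$, the variables $p$ and $\nabla p$ are centered Gaussian, with second moments $\sigma_k$ and $k\sigma_{k-1}$. Thus $\mathbb Ep^2=1$, $\mathbb Ep^4\le C$ and $\mathbb E|\nabla p|^4\le Ck^2$. The Paley–Zygmund inequality gives $\mathbb E[p\tanh p]\ge c$. Since $\mathcal Lp=-kp$,
$$\mathbb E\langle\nabla V,\nabla p\rangle=k\,\mathbb E\langle V,p\rangle\ge c\delta\sqrt k. \tag{7.1}$$

The Gaussian Poincaré inequality in $\xi$, applied to each Hermite coefficient, gives $\mathbb E\|\Pi_{\lfloor k/4\rfloor}\tanh p\|^2\le(d+1)^{k/4}/N_k\le1/k$. The Hermite expansion of $V$ then yields $\mathbb E|\nabla V|^2\le C\delta^2$.

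By Hölder's inequality, the left side of (7.1) is at most $(\mathbb E|\nabla V|)^{1/2}(\mathbb E|\nabla V|^2)^{1/4}(\mathbb E|\nabla p|^4)^{1/4}$. Hence $\mathbb E|\nabla V|\ge c\delta$. With $\pi=\Pi_k-\Pi_{k-1}$, inequality (7.1) also gives $\mathbb E\|\pi V\|^2\ge c\delta^2/k$.

Each of the three norms below has variance at most $1/N_k$ in $\xi$. So, with probability at least $3/4$,
$$\|\nabla V\|\le C\delta,\qquad\|\nabla V\|_{L^1(\mu)}\ge c_2\delta,\qquad\|\pi V\|\ge c_2\delta/\sqrt k. \tag{7.2}$$

*Step 3 (a fixed output rarely succeeds).* Call an output *accurate* if its error is at most $2c_1k^{-1/\kappa}$. We claim that a fixed output is accurate, and (7.2) holds, with probability at most $\exp(-cN_k/k^3)$.

In cases (a) and (b), $k^{-1/\kappa}=\delta$. Let $a$ be a policy and put $u=V-v^a\ge0$. By (4.5), $\mathcal A_au=|\nabla V|-a\cdot\nabla V$, so $\|u\|_2\le C\delta$ under (7.2). Integrate this equation and use $\|\nabla u\|^2\le\|u\|\|\mathcal Lu\|$ together with Lemma 3.2(iii). For every $\zeta>0$,
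$$\int(|\nabla V|-a\cdot\nabla V)\,d\mu\le\int u\,d\mu+\|\nabla u\|\le\zeta\delta+C_\zeta\int u\,d\mu .$$
Take $\zeta=c_2/4$ and then $c_1$ small. An accurate policy must satisfy $\langle a,\nabla V\rangle\ge c_2\delta/2$.

In case (c), $\|\pi(v-V)\|\le Ck^{-1}\|v-V\|_2$. For small $c_1$, an accurate $v$ therefore satisfies $\|\pi v-\pi V\|\le\|\pi V\|/4$. Hence $\langle V,\pi v/\|\pi v\|\rangle\ge c_2k^{-3/2}/2$.

In both situations an odd, $N_k^{-1/2}$-Lipschitz function of $\xi$ exceeds $ck^{-3/2}$. Gaussian concentration proves the claim.

*Step 4 (limiting the information in a query).* We replace $\ell$ by a nearby reward $\tilde\ell$ with finitely many possible values at each point. In case (a), round $\ell$ to multiples of $d^{-4}$.

In the other cases, first convolve $\ell$ with $N(0,d^{-4}I)$. The result has Hessian at most $3d^2$ in operator norm. Round its values on $d^{-3}\mathbb Z^d$ to multiples of $d^{-4}$, and interpolate linearly on the Kuhn triangulation. Every simplex has diameter $d^{-5/2}$ and an edge in each coordinate direction. Each partial derivative therefore changes by at most $4d^{-1/2}$, and $\tilde\ell$ is $7$-Lipschitz.

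In all cases $\tilde\ell$ defines a problem of the required class, and $\|\tilde\ell-\ell\|_\infty\le7d^{-3/2}\le7k^{-3}$. By Theorem 3.3 and (4.1), this changes $V$ and every $v^a$ by at most $Ck^{-3}$ in $H^2$. An output with error $\varepsilon$ for $\tilde\ell$ is thus accurate for $\ell$.

A query has at most $(7d^4)^{d+1}$ possible answers. Fix a seed for which the algorithm succeeds with probability at least $1/2$ over $\xi$. A union bound over its possible outputs gives
$$\tfrac14\le(7d^4)^{(d+1)N}\exp(-cN_k/k^3).$$
Hence $N\ge d^{k/4}$ for large $k$. ∎

## 8 Discussion and Conclusion

For each fixed accuracy, gradient-trained PINN-PI solves the control problems of Assumption 3.1 at a cost polynomial in the dimension. The degree of that polynomial has the best possible order in $\varepsilon$. Sampling from the invariant measure takes the place of boundary data and allows a mean-square residual in place of an $L^p$ residual with $p>d$. The two-point loss extends the guarantee to measurable coefficients and discontinuous policies.

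The scope has definite limits. The constants depend on $K$, and the prescribed widths and training times are far beyond practical values. The analysis concerns shallow networks restarted at each iteration, and its errors are averages over $\mu$. The controlled drift is bounded in Euclidean norm, which excludes $d$ simultaneous controls of unit strength. Controlled diffusion coefficients and uncontrolled drifts outside (A1) are not covered.

By Theorem 7.1, a cost polynomial in both $d$ and $1/\varepsilon$ requires either more structure in the data or a controller that continues to query the model away from its current state.
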